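# Exact Deadline Thresholds for No-Regret Learning under Hard Peak Age-of-Information Safety

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scheduler for safety-critical sensing should keep every Age of Information (AoI) within its deadline, and it should learn to be as cheap as the best allocation that does the same. In a fluid model with common observations, Zhang and Mo obtain zero violation and $O(\sqrt T)$ regret, but only against allocations that are feasible at the learner's own states. We ask what it costs to compete with every allocation that is safe when run by itself. The deadlines must be stretched, and we determine by how much. With a channel preview proportional to the largest deadline, a randomized scheduler never exceeds $4/3$ of any deadline and has $\tilde O(\sqrt T)$ regret. Any smaller factor can force linear regret, even if the entire channel is known. For deterministic schedulers with $N$ sensors, the threshold is $1/(1-(1-1/N)^N)$, which tends to $e/(e-1)$. The same constants govern feasibility alone: $4/3$ is optimal for every finite preview, and $e/(e-1)$ is the threshold for polynomial time unless P = NP.

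## I. Introduction

Controllers that depend on remote sensors need fresh data in every slot. Their operators also pay for energy and spectrum at prices that are not known in advance. If some fixed allocation of the uplink meets every deadline and turns out to be cheap, a learning scheduler should match its cost without missing deadlines. We ask whether this is possible.

Existing guarantees do not answer the question. Adversarial AoI analysis gives competitive ratios without learning [2]–[4], and AoI learning treats age as a cost [6], [7]. Safe online control competes with policies that are safe on their own trajectories, but it relies on linear dynamics [8]. OCO-PAoI-Hard, the algorithm of Zhang and Mo [1], combines hard deadlines with no regret. Its comparator must lie in all the one-step safe sets that the learner encounters, so the learner's own actions can remove a safe allocation from the benchmark.

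We show that repairing the benchmark has an unavoidable price. The age dynamics are bilinear, so the safe schedules do not form a convex set. A randomized learner must be able to *move* between two safe schedules, which costs a factor $4/3$ in the deadlines. A deterministic learner must be able to *mix* $N$ of them, which costs
$$\rho_N=\frac{1}{1-(1-1/N)^N}<\kappa:=\frac{e}{e-1}.$$
Table I compares the guarantees.

**Table I.** Guarantees in the fluid model. Stretch is the factor applied to the deadlines.

| Method | Comparator | Preview | Stretch | Regret |
|---|---|---|---|---|
| OCO-PAoI-Hard [1] | feasible at the learner's states | $0$ | $1$, if viable | $O(\sqrt T)$ |
| Here, randomized | safe by itself | $O(D_{\max})$ | $4/3$ | $\tilde O(\sqrt T)$ |
| Here, deterministic | safe by itself | $O(D_{\max}^2/\varepsilon)$ | $\rho_N+\varepsilon$ | $O(\sqrt T)$ |
| Any randomized, large $N$ | safe by itself | unlimited | below $4/3$ | $\Omega(T)$ |
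| Any deterministic | safe by itself | unlimited | below $\rho_N$ | $\Omega(T)$ |

The paper makes three contributions.

- **A sharp handover theorem.** A linear cross-fade between any two safe schedules, lasting $64\lceil D_{\max}\rceil$ slots, keeps every age within $4/3$ of its deadline. Cross-fades can be chained without further loss.
- **Exact learning thresholds.** We prove matching upper and lower bounds for randomized and for deterministic schedulers.
- **Exact feasibility thresholds.** Without any assumption on the learner's trajectory, we determine the best stretch for finite preview and for polynomial-time offline scheduling.

## II. Related Work

### A. AoI Scheduling for Wireless Status Updates

Competitive ratios for adversarial erasure channels appear in [2], [3], and in [4] for a scheduler that sees the current channel. Kalør and Popovski [5] study sensors with common observations. Regret bounds are known for time-varying AoI costs [6] and drifting channels [7]. Our model is that of [1]. To our knowledge, the stretch needed for learning in this model has not been studied.

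### B. Constrained Online Convex Optimization

The closest work on our benchmark is by Li, Das and Li [8]. They obtain safety and $\tilde O(\sqrt T)$ policy regret for known linear systems that admit a strictly safe policy. Our deterministic scheduler borrows their idea of moving slowly inside a convex set of policies. It uses projected gradient descent [9] on nested sets, a setting also studied in [10]. Our randomized scheduler uses the shrinking dartboard of Geulen, Vöcking and Winkler [11], with blocking as in [12]. These learning tools are known. The new ingredients are the age bounds for cross-fades and the matching lower bounds.

### C. Mode Changes and Mixtures of Plans

Transitions between individually feasible schedules are the subject of mode-change protocols [13]. Averaging plans computed from different forecasts goes back at least to [14]. The expression $1-(1-1/N)^N$ is familiar from randomized rounding [15], and our first potential is a Lovász extension [16]. Our hardness proof uses Feige's coverage theorem [17] in the form given in [18].

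## III. Problem Setup

There are $N\ge2$ sensors and $T$ slots. The simplex $\Delta_N$ has vertices $e_1,\dots,e_N$ and diameter $R=\sqrt2$. Vector inequalities are coordinatewise, $[y]_+=\max\{y,0\}$, and $\Pi$ denotes Euclidean projection.

### A. System Model and Task Definition

An instance has deadlines $D$, initial ages $\mathbf 1\le A_1\le D$, and a channel trace $C_t\in[0,1]^{N\times N}$. The entry $C_{t,ij}$ is the intensity with which transmitter $j$ refreshes sensor $i$. A *schedule* $x=(x_t)$ with $x_t\in\Delta_N$ produces the ages
$$A^i_{t+1}(x)=1+\bigl(1-(C_tx_t)_i\bigr)A^i_t(x).\tag{1}$$
We write $A_t$ for the learner's ages and identify an allocation $u\in\Delta_N$ with the constant schedule. With $y_r=(C_rx_r)_i$, unrolling (1) gives
$$A^i_t(x)\ge\sum_{s=1}^{t}\prod_{r=s}^{t-1}(1-y_r).\tag{2}$$
For two schedules $x$ and $z$,
$$A^i_{t+1}(x)-A^i_{t+1}(z)=\bigl(1-(C_tz_t)_i\bigr)\bigl(A^i_t(x)-A^i_t(z)\bigr)+\bigl(C_t(z_t-x_t)\bigr)_iA^i_t(x).\tag{3}$$

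A schedule has *stretch $\rho$ through slot $t$* if $A_s(x)\le\rho D$ for all $s\le t+1$. It is *safe* if it has stretch $1$. When no slot is named, $t=T$. The benchmark is
$$\mathcal S=\{u\in\Delta_N: u\text{ is safe}\},$$
which does not depend on the learner. For losses $f_t$ and known age weights $w\ge0$, define
$$\operatorname{Reg}^w_T(u)=\sum_{t=1}^T\Bigl[f_t(x_t)+\langle w,A_{t+1}\rangle-f_t(u)-\langle w,A_{t+1}(u)\rangle\Bigr],$$
and put $\operatorname{Reg}_T=\operatorname{Reg}^0_T$. We seek the least stretch that is compatible with $o(T)$ regret against every $u\in\mathcal S$.

Stretch can also be read as a margin. A learner with stretch $4/3$ meets hard deadlines $D'$ exactly while competing with every allocation whose ages stay within $\frac34D'$.

### B. Assumptions

**Assumption 1 (Preview).** Before choosing $x_t$, the scheduler knows $C_1,\dots,C_{t+L}$. The preview $L$ does not depend on $T$.

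**Assumption 2 (Convex losses).** Each $f_t$ is convex and $G$-Lipschitz. After playing $x_t$, the scheduler learns $f_t$ and a subgradient $s_t\in\partial f_t(x_t)$ with $\|s_t\|_2\le G$. The losses and the trace do not depend on the scheduler's random choices.

**Assumption 3 (Schedulability).** Some schedule is safe.

Assumption 3 concerns the trace alone. It follows from $\mathcal S\ne\varnothing$, and also from the realized one-step viability assumed in [1]. Assumption 1 is stronger than the case $L=0$ treated there. Proposition 1 shows that a preview of order $D_{\max}$ is necessary for any constant stretch.

## IV. The Cross-Fade Algorithm

Divide time into blocks $B_k=\{(k-1)H+1,\dots,kH\}$. Beyond the horizon, let $f_t=0$ and let $C_t$ be the all-ones matrix. After this padding we may assume $T=nH$. Let $\mathcal S_k$ be the set of allocations that are safe through slot $(k+1)H$. These compact sets decrease to $\mathcal S$.

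> **Algorithm 1: Cross-Fade.** For $k=1,\dots,n$:
> 1. **Preview** the channel through slot $(k+1)H$.
> 2. **Select** a plan $u_k$ by Rule R or Rule D. If $k=1$, put $u_0=u_1$.
> 3. **Fade:** for $j=0,\dots,H-1$, play $(1-j/H)u_{k-1}+(j/H)u_k$ in slot $(k-1)H+1+j$.
> 4. **Record** the losses of the block.

### A. Plan-Selection Rules

**Rule R (randomized).** Intersect $\Delta_N$ with the closed cubes of a grid of side $1/(NT^2)$. This gives at most $M=(NT^2)^N$ convex cells, each of $\ell_1$-diameter at most $T^{-2}$. A cell $c$ is *live* in block $k$ if it meets $\mathcal S_k$. In that case fix a representative $u_k(c)\in c\cap\mathcal S_k$ by a deterministic rule.

Shift each $f_t$ to have minimum $0$, and put $\Lambda=RG+2\langle w,D\rangle$. For live cells define
$$\ell_k(c)=\frac1{H\Lambda}\sum_{t\in B_k}\bigl[f_t(u_k(c))+\langle w,A_{t+1}(u_k(c))\rangle\bigr]\in[0,1],\qquad \omega_k(c)=e^{-\eta\sum_{j<k}\ell_j(c)},$$
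where $\eta=\sqrt{(\ln M)/n}$. Other cells have $\omega_k(c)=0$.

Draw $c_1$ proportionally to $\omega_1$. For $k\ge2$, keep $c_k=c_{k-1}$ with probability $\omega_k(c_{k-1})/\omega_{k-1}(c_{k-1})$, and otherwise draw $c_k$ proportionally to $\omega_k$. Set $u_k=u_k(c_k)$. If no cell is live, let $u_k$ be any schedule that is safe through slot $(k+1)H$, and use its current action in step 3.

**Rule D (deterministic).** Fix decreasing compact convex sets $\mathcal X_k$ with $\mathcal S_k\subseteq\mathcal X_k\subseteq\Delta_N$. Take any $u_1\in\mathcal X_1$ and set
$$u_{k+1}=\Pi_{\mathcal X_{k+1}}(u_k-\eta g_k),\qquad g_k=\sum_{t\in B_k}s_t,\qquad \eta=\frac{R}{2GH\sqrt n}.$$

### B. Implementation Considerations

Both rules need a preview of less than $2H$ slots. Rule R enumerates exponentially many cells and uses the whole loss function. Rule D uses only subgradients. With the second choice of $\mathcal X_k$ in Theorem 3, it solves one explicit convex program per block.

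### C. Cross-Fade Versus One-Step Shield

The shield of [1] projects onto the set $\mathcal K_t$ of actions that keep the learner's next ages within $D$. Its regret is measured against $\bigcap_t\mathcal K_t$.

To see the difference from $\mathcal S$, take $N=2$, $D=(2,2)$ and $A_1=\mathbf 1$. Let $C_t$ alternate between the identity and the swap matrix. Both vertices are safe, since each serves the sensors in turn. The midpoint lies in $\mathcal K_t$ at every safe state, so one-step viability always holds.

Playing $e_j$ at a slot $t\ge2$ leaves one sensor unserved. That sensor must have age $1$, which forces $x_{t-1}=e_j$. A shielded learner that starts at the midpoint therefore loses both vertices from its benchmark after one slot.

## V. Main Results

We bound the ages under fixed mixtures (§V-A) and under cross-fades (§V-B). We then derive the two learning guarantees (§V-C, §V-D) and prove them optimal (§V-E). The last two subsections treat running time and preview length.

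### A. A Potential for Mixtures of Safe Schedules

Fix a sensor $i$, put $h=1/D_i$, and divide all its ages by $D_i$. A slot with service $p$ then maps age $a$ to $(1-p)a+h$. For weights $\lambda\in\Delta_K$ and normalized ages $a\in[0,1]^K$ of $K$ schedules, define
$$\Phi(\lambda,a)=\int_0^1\prod_{m:\,a_m<s}(1-\lambda_m)\,ds,\qquad \pi(\lambda)=\prod_{m=1}^K(1-\lambda_m).$$
Note that $\min_m a_m\le\Phi\le1$.

**Lemma 1 (One-slot inequality).** *Let $p\in[0,1]^K$, and suppose $a'_m=(1-p_m)a_m+h\le1$ for all $m$. For all $\lambda,\lambda'\in\Delta_K$,*
$$\Phi(\lambda',a')\ge(1-\langle\lambda,p\rangle)\Phi(\lambda,a)+h\bigl(1-\pi(\lambda)\bigr)-\tfrac12\|\lambda'-\lambda\|_1.$$

*Proof.* We apply the service, the aging and the change of weights in turn.

*Service.* Fix $m$, and let $g(s)$ be the integrand with factor $m$ omitted. The function $g$ is non-increasing and equals the integrand on $[0,a_m]$. Replacing $a_m$ by $(1-p_m)a_m$ therefore lowers $\Phi$ by
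$$\lambda_m\int_{(1-p_m)a_m}^{a_m}g\le\lambda_mp_m\int_0^{a_m}g\le\lambda_mp_m\Phi.$$
Doing this for each $m$ multiplies $\Phi$ by at least $\prod_m(1-\lambda_mp_m)\ge1-\langle\lambda,p\rangle$.

*Aging.* All coordinates are now at most $1-h$. Adding $h$ to each shifts the integrand to the right by $h$. The integral gains an interval of length $h$ with value $1$ and loses one with value $\pi(\lambda)$.

*Weights.* Each $\partial\Phi/\partial\lambda_m$ lies in $[-1,0]$. Changing the weights thus loses at most $\sum_m[\lambda'_m-\lambda_m]_+=\frac12\|\lambda'-\lambda\|_1$. ∎

**Corollary 1 (Fixed mixtures).** *A fixed convex combination of $K$ schedules that are safe through slot $t$ has stretch $\rho_K$ through slot $t$.*

*Proof.* Let $x$ be the mixture and $r_s=(1-\pi(\lambda))A^i_s(x)/D_i$. Initially $r_1\le\Phi$, since all schedules share $A_1$. By (1), $r_{s+1}=(1-\langle\lambda,p\rangle)r_s+h(1-\pi(\lambda))$, where $p$ lists the services of the $K$ schedules in slot $s$. Lemma 1 preserves $r_s\le\Phi\le1$. Finally, $\pi(\lambda)\le(1-1/K)^K$ by the AM–GM inequality. ∎

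### B. Handover at Stretch 4/3

For two schedules, give the old one weight $\mu=1-\lambda$ and age $a$, and the new one weight $\lambda$ and age $b$. Put $d=\lambda-\frac12$. Then $1-\pi=\frac34+d^2$ and
$$\Phi(\lambda,a,b)=\frac{a+b}2+d(b-a)+\lambda\mu\bigl(1-\max\{a,b\}\bigr).\tag{4}$$
Away from $\lambda=\frac12$, the surplus $d^2$ pays for changing the weights. Near $\frac12$ we need a second potential that loses nothing when they change. For a speed $\nu\in(0,1/64]$, define
$$\Psi(\lambda,a,b)=\frac14+\frac38(a+b)-\frac18(a-b)^2+(b-a)\Bigl(d+\frac\nu2(1-a-b)\Bigr).\tag{5}$$

**Lemma 2 (Crossing the midpoint).** *Let $\lambda\in[\frac38,\frac78]$ and $a,b,p,q\in[0,1]$. Then $\Phi\le\Psi\le1$ at $(\lambda,a,b)$, and*
$$\Psi\bigl(\lambda+\nu h,\,(1-p)a+h,\,(1-q)b+h\bigr)\ge(1-\mu p-\lambda q)\,\Psi(\lambda,a,b)+\tfrac34h.$$

*Proof.* *Bounds.* Put $\delta=|a-b|$, so that $|1-a-b|\le1-\delta$. Using $\lambda\mu\le\frac14$ in (4),
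$$\Psi-\Phi\ge\tfrac18\delta(1-\delta)-\tfrac\nu2\delta\,|1-a-b|\ge0.$$
Let $\alpha=\frac18-\frac\nu2$ and $\beta=\frac18+\frac\nu2$. Then
$$0\le\alpha\le\min\{\mu,\tfrac17\},\qquad0\le\beta\le\min\{\lambda,\tfrac17\}.\tag{6}$$
Expanding (5) gives
$$\Psi=\tfrac14(1-a)(1-b)+\mu a(1-b)+\lambda(1-a)b+ab+\alpha a(1-a)+\beta b(1-b).\tag{7}$$
Hence, by (6),
$$1-\Psi=(1-a)\bigl[\tfrac38(1-b)+\mu b-\alpha a\bigr]+(1-b)\bigl[\tfrac38(1-a)+\lambda a-\beta b\bigr]\ge0.$$

*Service.* Fix $\lambda$ and $b$, and write $\psi(a)=\Psi(\lambda,a,b)$. By (7), $\psi(a)=(1-a)\psi(0)+a\psi(1)+\alpha a(1-a)$, and
$$X:=\psi(0)-\lambda\psi(1)\ge d^2(1-b),\qquad Y:=\mu\psi(0)\ge\tfrac\mu4(1-b)+\lambda\mu b.$$
The quadratic $d^2+\frac\mu4-\frac\lambda7=d^2-\frac{11}{28}d+\frac3{56}$ has negative discriminant and is therefore positive. With (6), this gives $X+Y\ge\lambda\alpha$. Since $X,Y\ge0$,
$$\psi(0)-\lambda\psi(a)=aX+(1-a)Y-\lambda\alpha a(1-a)\ge a(1-a)(X+Y-\lambda\alpha)\ge0.$$
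Concavity of $\psi$ now yields
$$\psi((1-p)a)\ge(1-p)\psi(a)+p\psi(0)\ge(1-\mu p)\psi(a).$$
Both (6) and (7) are symmetric under $(a,\mu,\alpha)\leftrightarrow(b,\lambda,\beta)$. So replacing $b$ by $(1-q)b$ multiplies $\Psi$ by at least $1-\lambda q$. The two services together multiply it by at least $1-\mu p-\lambda q$.

*Aging and weights.* Add $h$ to both ages and $\nu h$ to $\lambda$. In (5), neither $b-a$ nor $d+\frac\nu2(1-a-b)$ changes. Thus $\Psi$ increases by exactly $\frac34h$. ∎

**Theorem 1 (Handover).** *Let $H\ge64D_{\max}$ be a multiple of $8$, and let $z,z'$ be schedules that are safe through slot $s+H-1$. Suppose $A_s\le\frac43A_s(z)$ and the learner plays*
$$x_{s+j}=(1-j/H)\,z_{s+j}+(j/H)\,z'_{s+j},\qquad0\le j<H.$$
*Then $A_t\le\frac43D$ for $s\le t\le s+H$, and $A_{s+H}\le\frac43A_{s+H}(z')$.*

*Proof.* Fix $i$ and put $\nu=D_i/H$, so that $\nu h=1/H$. Let $d_j=j/H-\frac12$ and $r_j=3A^i_{s+j}/(4D_i)$. Let $\Phi_j$ and $\Psi_j$ be the potentials at weight $j/H$ and at the normalized ages of $z$ and $z'$ in slot $s+j$. If $y_j$ is the learner's service, then
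$$r_{j+1}=(1-y_j)r_j+\tfrac34h.$$
By (4), $\Phi_0=A^i_s(z)/D_i\ge r_0$. By Lemma 1, the deficit $E_j=[r_j-\Phi_j]_+$ satisfies
$$E_0=0,\qquad E_{j+1}\le\bigl[E_j+h(\tfrac1{64}-d_j^2)\bigr]_+.$$
The increments $h(\frac1{64}-d_j^2)$ behave as follows.

- For $j<3H/8$ they are non-positive.
- For $3H/8\le j<3H/4$, at most $H/4$ of them are positive, and each is at most $h/64$. So $E_{3H/4}\le hH/256$.
- For $j\ge3H/4$, each is at most $-3h/64$. After $H/8$ of these the deficit is zero.

Consequently $r_j\le\Phi_j\le1$ for $j\le3H/8$ and for $j\ge7H/8$.

For the remaining slots, Lemma 2 gives $r_{3H/8}\le\Phi_{3H/8}\le\Psi_{3H/8}$. By induction it then gives $r_j\le\Psi_j\le1$ for $3H/8\le j\le7H/8$. Thus $r_j\le1$ throughout, and $r_H\le\Phi_H=A^i_{s+H}(z')/D_i$. ∎

The conclusion for $z'$ has the same form as the hypothesis for $z$. Handovers can therefore follow one another without a pause.

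### C. Randomized Learning and the Main Theorem

**Theorem 2 (Stretch 4/3 with no regret).** *Under Assumptions 1–3, run Algorithm 1 with Rule R, $H=64\lceil D_{\max}\rceil$ and $L=2H$. On every sample path, $A_t\le\frac43D$ for all $t$. For every $u\in\mathcal S$,*
$$\mathbb E\operatorname{Reg}^w_T(u)\le11\,\bigl(RG+2\langle w,D\rangle\bigr)\sqrt{HTN\ln(NT^2)}.$$

*Proof.* *Safety.* Both $u_{k-1}$ and $u_k$ are safe through the end of $B_k$. Starting from $A_1=A_1(u_0)$, apply Theorem 1 to each block.

It follows that the learner's cost in each slot lies in $[0,\Lambda]$. The regret bound is then trivial if $\ln M>n$, so assume $\ln M\le n$.

*Cell selection.* We follow [11]. Let $W_k=\sum_c\omega_k(c)$, and let $c^*$ be a cell containing $u$. This cell is always live. The weights are deterministic and non-increasing in $k$.

If $c_{k-1}$ has law $\omega_{k-1}/W_{k-1}$, a new draw occurs with probability $1-W_k/W_{k-1}$, and
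$$\Pr(c_k=c)=\frac{\omega_k(c)}{W_{k-1}}+\Bigl(1-\frac{W_k}{W_{k-1}}\Bigr)\frac{\omega_k(c)}{W_k}=\frac{\omega_k(c)}{W_k}.$$
So this law holds for every $k$. The number $Z$ of draws, including the first, satisfies
$$\mathbb EZ\le1+\ln(W_1/W_n)\le1+\ln M+\eta n.$$
Hoeffding's lemma gives $\ln(W_{k+1}/W_k)\le-\eta\,\mathbb E\ell_k(c_k)+\eta^2/8$. Summing and using $W_{n+1}\ge\omega_{n+1}(c^*)$,
$$\sum_k\bigl(\mathbb E\ell_k(c_k)-\ell_k(c^*)\bigr)\le\frac{\ln M}\eta+\frac{\eta n}8.$$

*Tracking.* We compare the learner's cost in $B_k$ with the cost $H\Lambda\ell_k(c_k)$ of $u_k$. In a block with a draw, the excess is at most $H\Lambda$. In the following blocks, until the next draw, all actions and representatives lie in one convex cell.

Consider a slot $t$ in the $(m+1)$-st such block, say $B_k$. Since $u_k$ is safe through slot $t$, (2) shows that $\prod_r(1-(C_ru_k)_i)$ over any earlier block is at most $D_i/H\le1/64$. Iterating (3) from the start of the first such block gives
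$$A^i_{t+1}-A^i_{t+1}(u_k)\le2D_i\,(64^{-m}+1/T).$$
Also $f_t(x_t)-f_t(u_k)\le G/T^2$. The excess in this slot is therefore at most $\Lambda(64^{-m}+1/T)$. Over all slots it is at most $3H\Lambda Z+\Lambda$.

Next apply (3) to $u_k(c^*)$ and $u$ from slot $1$, where their ages agree. This shows that $H\Lambda\sum_k\ell_k(c^*)$ exceeds the cost of $u$ by at most $\Lambda$. Altogether,
$$\mathbb E\operatorname{Reg}^w_T(u)\le H\Lambda\Bigl[\frac{\ln M}\eta+\frac{\eta n}8+3(1+\ln M+\eta n)\Bigr]+2\Lambda\le11H\Lambda\sqrt{n\ln M},$$
where we used $1\le\ln M\le n$ and $H\ge64$. ∎

The safety argument works for any choice of plans that are safe through the previewed slots. Randomness is needed only for the regret.

### D. Deterministic Learning

Define relaxed ages by $\hat A_1=A_1$ and $\hat A^i_{t+1}(x)=1+e^{-(C_tx_t)_i}\hat A^i_t(x)$.

**Lemma 3 (Convex relaxation).** *Each $\hat A^i_t(x)$ is convex in $x$ and at least $A^i_t(x)$. If $x$ is safe through slot $t$, then $\hat A_s(x)\le\kappa D$ for $s\le t+1$.*

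*Proof.* The relaxed age is a positive combination of exponentials of linear functions, so it is convex. It dominates the age because $e^{-y}\ge1-y$.

For the last claim, we show by induction that $\hat A^i_s-A^i_s\le D_i/(e-1)$. With safety, this implies $\hat A^i_s\le\kappa D_i$. Since $e^{-y}\le1-y+y/e$ on $[0,1]$,
$$\hat A^i_{s+1}-A^i_{s+1}\le(1-y)(\hat A^i_s-A^i_s)+y\hat A^i_s/e\le D_i/(e-1).\qquad∎$$

**Theorem 3 (Deterministic guarantee).** *Suppose $\mathcal S\ne\varnothing$ and $0<\varepsilon<1$. Use either*

1. *$\mathcal X_k=\operatorname{conv}\mathcal S_k$ and $\rho=\rho_N$, or*
2. *$\mathcal X_k=\{u\in\Delta_N:\hat A_s(u)\le\kappa D\text{ for all }s\le(k+1)H+1\}$ and $\rho=\kappa$.*

*Under Assumptions 1 and 2, with $H=\lceil(\rho D_{\max})^2/\varepsilon\rceil$ and $L=2H$, Rule D has stretch $\rho/(1-\varepsilon)$. Moreover, $\operatorname{Reg}_T(u)\le2RG\sqrt{HT}$ for every $u\in\mathcal S$.*

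*Proof.* In both cases $\mathcal X_k\supseteq\mathcal S_k$, and every point of $\mathcal X_k$ has stretch $\rho$ through slot $(k+1)H$. In the first case, Carathéodory's theorem writes the point as a mixture of $N$ elements of $\mathcal S_k$, and Corollary 1 applies. In the second case, use Lemma 3.

*Safety.* Put $\mathcal X_0=\mathcal X_1$ and $x_{T+1}=u_n$. Let $\bar x_t$ be the constant schedule with value $x_t$. For $t\in B_k$, both $x_t$ and $x_{t+1}$ lie on the segment $[u_{k-1},u_k]\subseteq\mathcal X_{k-1}$. Hence $\bar x_t$ and $\bar x_{t+1}$ have stretch $\rho$ through slot $t$. Their services differ by at most $1/H$ in each slot. By (3) and induction on $s\le t+1$,
$$A^i_s(\bar x_t)-A^i_s(\bar x_{t+1})\le\frac{\rho D_i}H\,A^i_s(\bar x_{t+1})\le\varepsilon.$$
So $\Gamma_t=A^i_t(\bar x_t)$ satisfies $\Gamma_{t+1}\ge(1-(C_tx_t)_i)\Gamma_t+1-\varepsilon$. Comparing with (1) gives $(1-\varepsilon)A^i_t\le\Gamma_t\le\rho D_i$.

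*Regret.* Put $\bar G=GH$ and $\delta_k=\|u_{k+1}-(u_k-\eta g_k)\|_2$. Since $u\in\mathcal X_{k+1}$, the projection inequality gives $\|u_{k+1}-u\|_2^2\le\|u_k-\eta g_k-u\|_2^2-\delta_k^2$. Therefore
$$\sum_k\langle g_k,u_k-u\rangle\le\frac{R^2}{2\eta}+\frac{\eta n\bar G^2}2-\sum_k\frac{\delta_k^2}{2\eta}.$$
By convexity, the regret is at most $\sum_t\langle s_t,x_t-u\rangle$. This exceeds the left side above by at most
$$\bar G\sum_k\|u_k-u_{k-1}\|_2\le\eta n\bar G^2+\bar G\sum_k\delta_k.$$
Since $\bar G\delta_k-\delta_k^2/(2\eta)\le\eta\bar G^2/2$, the total is at most $R^2/(2\eta)+2\eta n\bar G^2=2RG\sqrt{HT}$. ∎

### E. Matching Lower Bounds

We first build a channel with two safe allocations between which no schedule can move at a stretch below $4/3$. The channel has sensors at many time scales. Whatever the shape of a transition, at one of these scales it is nearly as harmful as a fixed equal mixture.

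**Lemma 4 (Barrier).** *For every $\rho<4/3$ there are $N$, $D$, $t_0$ and a periodic $0/1$ trace with $A_1=\mathbf 1$ such that, for every $T>2t_0$:*

1. *$e_1$ and $e_2$ are safe;*
2. *for every schedule with stretch $\rho$, the number $x_{t,2}-\frac12$ is non-zero and has constant sign on $t_0\le t\le T-t_0$.*

*Proof.* Choose an integer $m\ge2$ with
$$\frac{m-1}{m+1}\Bigl[1+\frac13\Bigl(1-\frac1m\Bigr)(1-4^{-m})\Bigr]>\rho.\tag{8}$$
Put $b_l=2m^{2l}$, $P_l=mb_l$ and $t_0=b_m$, so that $b_{l+1}=mP_l$.

*Construction.* For a level $l\in\{0,\dots,m-1\}$ and a phase $\tau$ modulo $b_{l+1}$, consider the integer windows
$$I_j=(\tau-jP_l-b_l,\ \tau-jP_l],\qquad0\le j<m.$$
For every choice of distinct slots $\sigma_j,\sigma'_j\in I_j$ for all $j$, create a sensor with deadline $P_l+b_l$. Transmitter $1$ refreshes it in the slots congruent to some $\sigma_j$ modulo $b_{l+1}$. Transmitter $2$ does so in the slots congruent to some $\sigma'_j$. All other entries of $C_t$ are zero.

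There are finitely many sensors. Consecutive refreshes by the same transmitter are less than $P_l+b_l$ slots apart, which proves claim 1.

*Choice of scale.* Write $\lambda_t=x_{t,2}$ and suppose claim 2 fails. Then $\frac12$ lies weakly between $\lambda_{\tau-1}$ and $\lambda_\tau$ for some $\tau\in(t_0,T-t_0]$. The numbers
$$\gamma_l=\max_{\tau-b_l<t\le\tau}|\lambda_t-\tfrac12|,\qquad0\le l\le m,$$
are non-decreasing and lie in $[0,\frac12]$. Hence some $l<m$ has $\gamma_{l+1}-\gamma_l\le1/(2m)$. Fix this $l$, and put $\gamma=\gamma_{l+1}$ and $q=\frac14-\gamma^2$.

*Choice of sensor.* Take the sensor of level $l$ and phase $\tau$ for which $\sigma_j$ maximizes and $\sigma'_j$ minimizes $\lambda_t$ on $I_j$. These slots can be chosen distinct because $b_l\ge2$. Since $1-x_{t,1}\ge\lambda_t$,
$$q_j:=\prod_{t\in I_j}(1-y_t)\ge\Bigl(\max_{I_j}\lambda_t\Bigr)\Bigl(1-\min_{I_j}\lambda_t\Bigr).$$
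Every $I_j$ lies in $(\tau-b_{l+1},\tau]$, where $\lambda_t(1-\lambda_t)\ge q$. So $q_j\ge q$. On $I_0$, both factors are at least $\frac12$ and one equals $\frac12+\gamma_l$. Therefore
$$q_0\ge\frac14+\frac\gamma2-\frac1{4m}\ge\Bigl(1-\frac1m\Bigr)\Bigl(\frac14+\frac\gamma2\Bigr)\ge\Bigl(1-\frac1m\Bigr)\frac{1-q}3.$$

The sensor has $P_l-b_l$ idle slots after $I_0$, and as many before each $I_j$. By (2), its age in slot $\tau+P_l-b_l+1$ is at least
$$(P_l-b_l)\Bigl[1+q_0\sum_{j=0}^{m-1}q^j\Bigr]\ge(P_l-b_l)\Bigl[1+\frac13\Bigl(1-\frac1m\Bigr)(1-4^{-m})\Bigr].$$
By (8) this exceeds $\rho(P_l+b_l)$, a contradiction. ∎

**Theorem 4 (4/3 is necessary).** *Fix $\rho<4/3$, and let $N$ and $t_0$ be as in Lemma 4.*

1. *On the trace of Lemma 4, consider a randomized scheduler that knows the whole trace and has stretch $\rho$ with probability at least $3/4$ for every loss sequence. For some linear losses with $G=1$ and some $u\in\mathcal S$, it has $\mathbb E\operatorname{Reg}_T(u)\ge(T-2t_0)/8$.*
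2. *For every finite $L$ and every randomized scheduler with preview $L$, there is a trace with $N+1$ sensors and $\mathcal S\ne\varnothing$ on which the scheduler exceeds stretch $\rho$ with probability at least $1/2$.*

*Proof.* For claim 1, draw a uniform sign $\xi$. Put $f_t(x)=\xi x_2$ for $t_0<t\le T-t_0$, and $f_t=0$ otherwise. Compare with $e_1$ if $\xi=1$ and with $e_2$ if $\xi=-1$. The regret in every slot is non-negative.

The action $x_{t_0}$ is independent of $\xi$, so $\xi(x_{t_0,2}-\frac12)\ge0$ with probability at least $\frac12$. With probability at least $\frac14$, this holds and the schedule has stretch $\rho$. Lemma 4 then gives regret at least $\frac12$ in each of $T-2t_0$ slots. One of the two signs attains the bound.

For claim 2, take $T=2t_0+L+1$ and draw $J$ uniformly from $\{1,2\}$. Add a transmitter that refreshes none of the old sensors, and a sensor with deadline $1$. The new sensor's row is all ones through slot $t_0+L$ and is $e_J^\top$ afterwards. Then $e_J$ is safe.

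The action $x_{t_0}$ is independent of $J$. So with probability at least $\frac12$, Lemma 4 shows that keeping stretch $\rho$ would force $x_{t,J}<\frac12$ at $t=t_0+L+1$. The new sensor's next age would then exceed $\frac32>\rho$. One of the two values of $J$ attains the bound. ∎

By claim 2, preview beyond $128\lceil D_{\max}\rceil$ slots cannot improve the worst-case stretch, even when there are no losses to learn.

**Theorem 5 ($\rho_N$ is necessary without randomization).** *For every $N\ge2$ and $\rho<\rho_N$ there is a periodic $0/1$ trace with the following property. Every deterministic scheduler that always has stretch $\rho$ suffers regret $\Omega(T)$ against $\mathcal S$ for some linear losses with $G=1$, even if it knows the trace.*

*Proof.* Choose $\delta>0$ small, and $m$ and $P>N$ large, so that
$$\Bigl(1-\frac NP\Bigr)\sum_{k=0}^mq^k>\rho,\qquad\text{where }q=\Bigl(1-\frac1N-N\delta\Bigr)^N.$$
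Give all sensors deadline $P$ and initial age $1$. Let $C_{t,ij}=1$ exactly when $t\equiv j\pmod P$. Every vertex is safe.

Let $j_t$ index a smallest coordinate of $x_t$, and put $f_t(x)=-x_{j_t}$. The scheduler is deterministic, so these losses can be fixed in advance. Then
$$\frac1N\sum_{j=1}^N\operatorname{Reg}_T(e_j)=\sum_{t=1}^T\Bigl(\frac1N-\min_jx_{t,j}\Bigr),$$
and all terms on the right are non-negative.

Suppose these terms are at most $\delta$ throughout $m+1$ consecutive periods. Then every coordinate is at most $1/N+N\delta$ there, so $\prod_t(1-y_t)\ge q$ over each period. Each period ends with $P-N$ idle slots. By (2), the age after these periods is at least $(P-N)\sum_{k=0}^mq^k>\rho P$, which is impossible.

Hence some vertex has regret at least $\delta\lfloor T/((m+1)P)\rfloor$. ∎

Both regret lower bounds depend on common observations. If every $C_t$ is diagonal, then $A^i_t(u)$ is a non-increasing function of $u_i$ alone. The set $\mathcal S$ is then convex, and every schedule with values in $\mathcal S$ is safe. On a known diagonal trace, gradient descent over $\mathcal S$ therefore learns with stretch $1$.

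### F. The Polynomial-Time Threshold

We use the following result [18, Proposition 3.2], which extends [17]. Fix $m>1$ and $0<\varepsilon<1/e$. Given $k$ and a family of subsets of a finite universe, it is NP-hard to distinguish between these cases:

- **Yes:** some $k$ sets cover the universe.
- **No:** for every $\beta\le m$, any $\beta k$ sets cover at most a fraction $1-e^{-\beta}+\varepsilon$ of it.

**Theorem 6 (Offline threshold).** *For every fixed $\varepsilon>0$, a schedule with stretch $\kappa+\varepsilon$ can be computed in polynomial time from any schedulable trace. For every $1\le\rho<\kappa$, it is NP-hard to distinguish schedulable traces from traces on which no schedule has stretch $\rho$.*

*Proof.* By Lemma 3, the function $\max_{t,i}\hat A^i_t(x)/D_i$ is convex on $\Delta_N^T$, bounds the stretch of $x$, and has minimum at most $\kappa$. Its Lipschitz constant is polynomial in $N$ and $T$. Projected subgradient descent minimizes it to within $\varepsilon$ in polynomial time.

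For hardness, choose an integer $m$ and $\varepsilon>0$ with $(1-1/m)\sum_{j=0}^m(e^{-j}-\varepsilon)>\rho$. Let the sensors be the elements and the transmitters the sets. Use initial ages $1$, the common deadline $P=mk$, and $m+1$ periods of length $P$. Let $C_t$ be the incidence matrix in the first $k$ slots of each period, and zero otherwise. Make the matrices square by adding zero columns, or rows that are always all ones.

In the Yes case, repeating a cover in each period is safe.

In the No case, fix any schedule. In each active slot, independently sample one set according to $x_t$. The product $\prod_t(1-(C_tx_t)_i)$ over the last $j$ periods is the probability that the $jk$ samples miss element $i$. For $j\le m$, its average over the elements is at least $e^{-j}-\varepsilon$. By (2), the average final age is at least $(P-k)\sum_{j=0}^m(e^{-j}-\varepsilon)>\rho P$. ∎

### G. Why the Preview Cannot Be Dropped

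**Proposition 1 (Short preview).** *Fix an integer $P\ge2$ and any $\rho$. For some $N$, no scheduler with preview $L\le P-2$ guarantees stretch $\rho$ on all traces with common deadline $P$ and $\mathcal S\ne\varnothing$.*

*Proof.* Take $T>2\rho P$ and $A_1=\mathbf 1$. Index sensors and transmitters by strings in $\{1,\dots,2T\}^T$, and draw a uniform string $z$. Put $C_{t,ij}=1$ if $i_t=j_t$, or if $i_s\ne z_s$ for some $s\le t-P+1$. All other entries are zero.

Under $e_z$, a sensor is refreshed in every slot before its first disagreement with $z$. If that disagreement is at position $s$, the sensor is also refreshed in every slot from $s+P-1$ on. So $e_z$ is safe.

The matrices known in slot $t$ depend only on $z_1,\dots,z_{t-1}$. The learner's service $y_t$ to sensor $z$ therefore has mean $1/(2T)$. By (2), that sensor's final age is at least $(T+1)(1-\sum_ty_t)$. This has mean $(T+1)/2>\rho P$. ∎

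## VI. Worked Example

The figures here are closed-form calculations. No simulations were run.

Consider a sensor with deadline $P=100$ and initial age $1$. Transmitter $1$ refreshes it at multiples of $P$, and transmitter $2$ one slot earlier. Both vertices are safe. Table II shows the effect of combining them.

**Table II.** Peak age in the example.

| Schedule | Peak age |
|---|---|
| Either vertex alone | $P=100$ |
| Abrupt switch from $e_1$ to $e_2$ at slot $P$ | $2P-1=199$ |
| Equal mixture, in the long run | $(4P-2)/3\approx132.7$ |
| Any chain of cross-fades from Theorem 1 | at most $4P/3\approx133.3$ |

For four sensors, as in the experiments of [1], $\rho_4=256/175$. In the worst case, a deterministic learner can compete only with allocations that use up to about $68.4\%$ of each deadline. A randomized learner can compete with all those that use up to $75\%$.

## VII. Conclusion

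Competing with every allocation that is safe by itself costs a constant stretch of the deadlines. Over all system sizes, that constant is exactly $4/3$ with randomization, and it is attained. Without randomization, the threshold is $\rho_N$ for each $N$. The constant $4/3$ is also the limit of what finite channel preview can achieve, and $e/(e-1)$ is the limit for polynomial-time scheduling unless P = NP.

All results concern the modeled fluid ages. The $4/3$ lower bound uses many sensors with widely separated deadlines, so the randomized threshold for a fixed $N$ or a common deadline remains open. We also leave open whether the endpoint $\rho_N$ is attained, and whether randomized learning at stretch $4/3$ can be made efficient when a safe static allocation is promised.
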